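# Beyond convexity: When decentralized learning can ignore the spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Workers that share a data distribution and average their models over a sparse graph can use larger learning rates than a single worker. Vogels, Hendrikx and Jaggi proved this for convex objectives, with the graph entering through an *effective number of neighbors*, and left the non-convex case open. We extend their theory to all smooth objectives. Negative curvature divides the effective number of neighbors by an explicit amplification factor. After $T$ steps on any graph, this gives a squared gradient norm of $O(1/\log T)$. Under the Polyak–Łojasiewicz condition it gives $\tilde O(T^{-\mu/(\mu+4\rho)})$, where $\rho$ bounds the negative curvature. We prove that the first rate is optimal, and that the second exponent has the optimal order when $\rho\gg\mu$. In particular, averaging over a long ring can be exponentially slower than training alone. For one-point convex objectives there is no amplification: the original conclusion holds without convexity, and for larger learning rates.

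## 1 Introduction

In decentralized SGD (D-SGD), each worker alternates between a stochastic gradient step and an average with its neighbors in a graph. When all workers sample from one distribution, the purpose of averaging is speed. It reduces noise, and less noise permits a larger learning rate $\eta$. Classical analyses miss this effect, because they require $\eta$ to shrink with the spectral gap of the graph.

Vogels, Hendrikx and Jaggi [1] captured the effect through the effective number of neighbors $n_W(\gamma)$, where $\gamma$ sets the size of a neighborhood. They assume that the objective is $L$-smooth and $\mu$-strongly convex, that every sampled loss is convex and $\zeta$-smooth, and that the noise at the optimum has variance $\sigma^2$. Their main theorem applies when

$$
\eta\le\min\left(\frac1{8(\zeta/n_W(\gamma)+L)},\ \frac{1-\gamma\lambda_2}{2\,n_W(\gamma)L}\right),\tag{1}
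$$

with $\lambda_2$ the second eigenvalue of the gossip matrix. It states that a locally averaged squared distance to the optimum contracts by $1-\eta\mu/2$ per step, down to $O(\eta\sigma^2/(\mu\, n_W(\gamma)))$. The authors name the non-convex case as an open direction.

Rings show why this case is different. For a convex objective, averaging never increases the mean loss, so distant workers do not need to agree. Without convexity, two arcs of a ring can descend into different basins. The workers between them are then held on a slope by their neighbors. We determine when this happens and what it costs.

- **All smooth objectives.** D-SGD satisfies the usual non-convex bound for mini-batch SGD, with batch size $n_W(\gamma)/\Gamma$ for an explicit factor $\Gamma$ (Theorem 1). This factor is bounded when $\eta$ times the negative curvature is below the spectral gap *or* below $1/T$. We obtain rates that hold on every graph, whatever its size or gap (Corollary 2).
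- **One-point convex objectives.** The theorem of [1] holds when neither the objective nor the sampled losses are convex. Moreover, the factor $n_W(\gamma)$ disappears from the second constraint on the learning rate (Theorem 3).
- **Optimality.** The rates of Corollary 2 are not artifacts of the analysis (Theorems 4 and 6). For smooth objectives on rings, we determine the worst-case rate up to absolute constants, for every ring size (Corollary 5).

## 2 Related work

**Effective neighbors.** The quantity $n_W(\gamma)$, the averaging matrix $M$ and the noise process behind them are due to [1]. The journal version [2] adds heterogeneous data and still assumes convexity. The theorem of [1] is stated for a variant that chooses at random between gradient and gossip steps, and is transferred to standard D-SGD in an appendix. We study the standard algorithm.

**Non-convex D-SGD.** The bounds of Lian et al. [3] and Koloskova et al. [4] were recently improved by Takezawa, Koloskova and Stich [5], whose noise term uses the whole spectrum. Their non-convex rate retains a term $L\Delta/(pT)$, where $p$ is the spectral gap and $\Delta$ the initial suboptimality. It therefore gives no guarantee on very large rings. They measure the gradient at the network average, and observe that this point can fail to be stationary when workers separate. We measure it at the workers' own models. To our knowledge, no earlier bound for D-SGD on general smooth objectives is uniform over graphs.

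**Relaxations of convexity.** See Karimi et al. [6] for the Polyak–Łojasiewicz (PL) and restricted secant inequalities. Luo et al. [7] use weak convexity to sharpen the analysis of Local SGD. Like them, we use the fact that only negative curvature lets a gradient step separate two models. Subtracting a linear noise process from the iterates is a standard device for stochastic PDEs [8], and is related to perturbed iterate analysis [9].

**Lower bounds.** Lu and De Sa [10] prove lower bounds for general decentralized algorithms by giving different workers different objectives. Ours use identical objectives and are specific to D-SGD. Other algorithms can avoid large graphs by using only some of the workers [11, 12]. Our ring construction is a discrete form of the slow motion of Allen–Cahn interfaces [13]. It uses subsolutions in the manner of Fife and McLeod [14], and the inverse method [15, 16] for building lattice equations with exact $\tanh$ solutions.

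## 3 A toy problem: D-SGD on a double well

We consider $n$ workers and a symmetric, doubly stochastic gossip matrix $W$ with eigenvalues $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$. Its spectral gap is $p=1-\lambda_2^2$, which may be zero. D-SGD iterates

$$
x_i^{(t+1)}=\sum_{j=1}^n w_{ij}\Big(x_j^{(t)}-\eta\nabla f(x_j^{(t)})-\eta\,\xi_j^{(t)}\Big).\tag{2}
$$

Given the past, the noise vectors $\xi_j^{(t)}$ are centered and independent across workers. We write $|\cdot|$ for the Euclidean norm, $\|x\|^2=\frac1n\sum_i|x_i|^2$, and $\nabla f(x)=(\nabla f(x_i))_i$.

Take two workers with $\lambda_2=\lambda\in(0,1)$ and the objective $f(u)=\frac\rho4(1-u^2)^2$, with $\eta\rho\le\frac12$. Suppose that noise has placed them at $u$ and $-u$ for a small $u>0$, and then stops. They remain opposite, and

$$
u\ \leftarrow\ \lambda u\big(1+\eta\rho(1-u^2)\big).
$$

If $\lambda(1+\eta\rho)<1$, their disagreement dies out. If $\lambda(1+\eta\rho)>1$, it grows until $u^2=1-\frac{1-\lambda}{\lambda\eta\rho}$. There, both workers are stuck with a non-zero gradient, although either would have reached a minimum alone. Getting there takes at least of order $\log(1/u)/(\eta\rho)$ steps.

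Two quantities therefore matter: how much noise survives averaging, and how much it is amplified afterwards. For the first, we follow [1] and define, for $\gamma\in[0,1)$,

$$
M=(1-\gamma)\sum_{k\ge1}\gamma^{k-1}W^{2k},\qquad n_W(\gamma)=\frac1{\max_iM_{ii}}\in[1,n].
$$

On a ring, $n_W(\gamma)$ is of order $\min(n,(1-\gamma)^{-1/2})$. For the second, we use the following factor.

**Definition.** The *amplification factor* over $T$ steps, at growth rate $s$, is

$$
\Gamma(s)=1+4\eta\rho\sum_{k=0}^{T-1}s^k .
$$

## 4 Theoretical analysis

We first treat arbitrary smooth objectives. Full proofs are in Appendix B.

**Assumption A.** (i) $f$ is $L$-smooth, and all workers start at a point $x_0$ with $f(x_0)-f^\star\le\Delta$, where $f^\star=\inf f$. (ii) $f+\frac\rho2|\cdot|^2$ is convex, with $0\le\rho\le L$. (iii) $|\nabla f|^2\ge2\mu(f-f^\star)$, with $0\le\mu\le L$. (iv) The noise at a point $u$ has variance at most $\sigma^2+\frac\zeta L|\nabla f(u)|^2$.

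Conditions (ii) and (iii) always hold with $\rho=L$ and $\mu=0$. As in [1], the noise level $\zeta$ limits a single worker to learning rates of order $1/\zeta$.

**Theorem 1.** *Let Assumption A hold, let $\gamma\in[0,1)$, and put*

$$
r=1-\frac{\eta\mu}2,\qquad q=(1+\eta\rho)^2\Big(1-\frac p2\Big),\qquad H=\sum_{t=1}^Tr^{-t}.
$$

*If*

$$
\eta\le\min\left(\frac{n_W(\gamma)}{48\,\zeta\,\Gamma(q/r)},\ \frac{1-\gamma}{2L}\right),\tag{3}
$$

*then the iterates (2) satisfy*

$$
\mathcal E_T:=\frac1H\sum_{t=0}^{T-1}r^{-(t+1)}\,\mathbb E\|\nabla f(x^{(t)})\|^2\ \le\ \frac{16\Delta}{\eta H}+36\,\Gamma(q)\,\frac{\eta L\sigma^2}{n_W(\gamma)}.\tag{4}
$$

For $\mu=0$, we have $H=T$ and $\mathcal E_T$ is the usual average. For $\mu>0$, the first term decays geometrically, and $\mathcal E_T/(2\mu)$ bounds the weighted average of the workers' suboptimality. The spectral gap appears only in $q$, where it can only help.

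**Corollary 2.** *Let Assumption A hold. Below, $T_0$ depends on the constants in that assumption, but not on $n$ or $W$.*

1. *If $\rho=0$ or $8\eta(\rho+\mu)\le\max(p,1/T)$, then $\Gamma(q)\le\Gamma(q/r)\le4$. In this case (3) and (4) are the guarantees of mini-batch SGD with $\Omega(n_W(\gamma))$ workers, for $\eta\le(1-\gamma)/(2L)$.*
2. *If $\mu=0<\rho$ and $T\ge T_0$, the learning rate $\eta=\frac{\log T}{4\rho T}$ gives, on every graph,*
$$\mathcal E_T\le\frac{65\,\rho\Delta}{\log T}.$$
3. *If $\mu>0$ and $T\ge T_0$, the learning rate $\eta=\frac{2\log(T/\log^2T)}{(\mu+4\rho)T}$ gives, on every graph,*
$$\mathcal E_T\le9\mu\Delta\left(\frac{\log^2T}{T}\right)^{\mu/(\mu+4\rho)}.$$

To compare with [5], take $\mu=\zeta=0$ and $p>0$, and let $\kappa_W=\frac1n\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$. Tuning $\eta$ in part 1 gives

$$
\mathcal E_T=O\left(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac{\kappa_W\sigma^2L^2\Delta^2}{T^2}\Big)^{1/3}+\frac{L\Delta}T+\frac{\rho\Delta}{pT}\right).\tag{5}
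$$

The first two terms are those of [5]. Their term $L\Delta/(pT)$ is replaced by the last two, so the gap is only weighed against negative curvature. Part 2 takes over when the gap is too small for (5) to be useful.

*Proof sketch (Theorem 1).* We subtract from the iterates a gossiped, decaying sum of the past noise. What remains is decentralized gradient descent with gradient errors of mean square $O(\eta L\sigma^2/n_W(\gamma))$, plus a part controlled by $\zeta$. Averaging raises its mean loss by at most $\rho/2$ times the disagreement between *nearby* workers. That disagreement grows by at most a factor $q$ per step, apart from the new errors. The distance to global consensus is never needed. ∎

Amplification does not occur when all gradients point away from one minimizer, even if the negative curvature is large.

**Assumption B.** There is a point $x^\star$ such that $D(u)=\nabla f(u)^\top(u-x^\star)$ satisfies, for all $u$: (i) $D(u)\ge\mu|u-x^\star|^2$, with $\mu\ge0$. (ii) $|\nabla f(u)|^2\le L\,D(u)$. (iii) The noise at $u$ has variance at most $\sigma^2+\zeta D(u)$.

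The assumptions of [1] imply this one, with $\zeta$ and $\sigma^2$ doubled. It also covers non-convex objectives such as $u^2+3\sin^2u$.

**Theorem 3.** *Let Assumption B hold, let $\gamma\in[0,1)$, and let*

$$
\eta\le\min\left(\frac{n_W(\gamma)}{2\zeta},\ \frac{1-\gamma}{2L}\right).\tag{6}
$$

*If $\mu>0$, then from any initialization,*

$$
\mathbb E\left[\|x^{(t)}-x^\star\|_M^2+\frac{\|x^{(t)}-x^\star\|^2}{n_W(\gamma)}\right]\le2\Big(1-\frac{\eta\mu}2\Big)^t\|x^{(0)}-x^\star\|^2+\frac{4\eta\sigma^2}{\mu\,n_W(\gamma)}.
$$

*For any $\mu\ge0$,*

$$
\frac1{nT}\sum_{t<T}\sum_i\mathbb E D(x_i^{(t)})\le\frac{2\|x^{(0)}-x^\star\|^2}{\eta T}+\frac{4\eta\sigma^2}{n_W(\gamma)}.
$$

This contains the main theorem of [1] for standard D-SGD, up to absolute constants (Appendix B.4). On a long ring with $\zeta\ge L$, condition (1) allows a learning rate of order $(\zeta/L)^{1/4}$ times that of a single worker. Condition (6) allows $(\zeta/L)^{1/3}$ times.

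## 5 Lower bounds

A single worker achieves $\mathcal E_T=O(T^{-1/2})$ on smooth objectives [17], and $\tilde O(1/T)$ on PL objectives [6]. The uniform rates of Corollary 2 are much slower. We now show that this loss is real.

In this section, $c$ and $C$ are positive absolute constants, $\zeta=0$, and $\rho,\Delta,\sigma>0$. The threshold $T_0$ depends only on the constants in Assumption A. All workers use the same gradient oracle, and rings have weights $1/3$.

**Theorem 4.** *Let $\mu=0$ and $T\ge T_0$. For every ring and every $\eta>0$, there is a problem in dimension at most two that satisfies Assumption A and has*

$$
\min_{t\le T}\ \mathbb E\|\nabla f(x^{(t)})\|^2\ \ge\ c\,\rho\Delta\,\min\left(\frac1{pT},\frac1{\log T}\right).
$$

*If $\eta\rho\ge Cp$, the right-hand side can be replaced by $c\rho\Delta/\log T$.*

Thus the threshold $\eta\rho\approx p$ in Corollary 2 is sharp on rings. Below it, D-SGD behaves like mini-batch SGD. Above it, only logarithmic progress can be guaranteed.

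**Corollary 5.** *For general smooth objectives ($\rho=L$, $\mu=0$), every ring size $n\ge3$ and every $T\ge T_0$,*

$$
\inf_{\eta>0}\ \sup_{\text{problems}}\ \mathcal E_T=\Theta\left(\sqrt{\frac{L\Delta\sigma^2}{nT}}+L\Delta\min\Big(\frac{n^2}T,\frac1{\log T}\Big)\right),
$$

*with absolute implied constants.*

*Proof sketch (Theorem 4).* The workers start on top of a double well. A few receive a tiny kick, and each kick grows into an arc of workers in one well. The arcs have length about $m\log T$, where $m\approx(\eta\rho)^{-1/2}$. This is long enough for them to survive $T$ steps. Between arcs in opposite wells, about $m$ workers have a large gradient. A second coordinate keeps the gradient large while the arcs form. ∎

The PL inequality often replaces strong convexity in the analysis of SGD. It cannot do so in the theorem of [1].

**Theorem 6.** *Let $\rho\ge C\mu>0$ and $T\ge T_0$. There is a connected gossip matrix on $2\lceil\log_2T\rceil$ workers such that, for every $\eta>0$, some problem satisfying Assumption A has*

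$$
\min_{t\le T}\ \frac1n\sum_i\mathbb E f(x_i^{(t)})-f^\star\ \ge\ \Delta\,T^{-C\mu/\rho}.
$$

*In particular, $\mathcal E_T\ge2\mu\Delta\,T^{-C\mu/\rho}$.*

The proofs are in Appendices C and D.

## 6 Conclusion

The effective number of neighbors measures the noise reduction of D-SGD on every smooth objective. What convexity adds is protection against the growth of disagreement, and one-point convexity is enough for that. Otherwise, the learning rate must be small relative to the negative curvature, on a scale set by either the spectral gap or the training horizon.

Our results concern constant learning rates and static symmetric graphs. The lower bounds are worst-case statements: the hard problem depends on $\eta$, $T$ and the graph, and its noise depends on the query point. We do not know whether learning rate schedules can avoid them, or whether similar frozen interfaces occur when training neural networks.

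## Appendix A. Notation

Matrices act on the worker index. We write $\langle x,y\rangle=\frac1n\sum_ix_i^\top y_i$, $\|x\|_A^2=\langle x,Ax\rangle$, $N=n_W(\gamma)$ and $F(x)=\frac1n\sum_if(x_i)-f^\star$.

The eigenvalues of $M$ are $(1-\gamma)\lambda_i^2/(1-\gamma\lambda_i^2)\in[0,1]$. They are non-increasing in $\gamma$. Hence $M$ is non-increasing in the positive semidefinite order, and $n_W(\gamma)$ is non-decreasing.

## Appendix B. Upper bounds

### B.1 Proof of Theorem 1

**Separating the noise.** Put $\theta=1-\eta L$. By (3), $\theta\ge\gamma$ and $r\ge\max(\theta,3/4)$. Define

$$
z^{(0)}=0,\qquad z^{(t+1)}=W(\theta z^{(t)}-\eta\xi^{(t)}),\qquad y^{(t)}=x^{(t)}-z^{(t)}.
$$

Subtracting from (2) gives $y^{(t+1)}=Wb^{(t)}$, where

$$
b^{(t)}=y^{(t)}-\eta\nabla f(y^{(t)})-\eta e^{(t)},\qquad e^{(t)}=\nabla f(x^{(t)})-\nabla f(y^{(t)})-Lz^{(t)}.
$$

Smoothness gives $\|e^{(t)}\|\le2L\|z^{(t)}\|$. Let

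$$
a_t=L^2\,\mathbb E\|z^{(t)}\|^2,\qquad g_t=\mathbb E\|\nabla f(x^{(t)})\|^2,\qquad S=\sum_{t<T}r^{-(t+1)}g_t .
$$

These quantities are finite, by induction on $t$. The noise is uncorrelated across times and workers, so

$$
a_t=\eta^2L^2\sum_{k=1}^t\theta^{2(k-1)}\,\frac1n\sum_j(W^{2k})_{jj}\,\mathbb E|\xi_j^{(t-k)}|^2 .
$$

Since $n_W(\theta)\ge N$, every $j$ satisfies $\sum_{k\ge1}\theta^{k-1}(W^{2k})_{jj}\le1/(\eta LN)$. Insert Assumption A(iv), and call $a_t'$ the contribution of its second term. Using $r^{-k}\theta^{2(k-1)}\le\frac43\theta^{k-1}$ and exchanging sums, we get

$$
a_t\le\nu+a_t',\qquad\nu=\frac{\eta L\sigma^2}N,\qquad\sum_{t<T}r^{-(t+1)}a_t'\le\frac{4\eta\zeta}{3N}\,S.\tag{7}
$$

**Local disagreement.** Let $\Lambda=I-W^2$ and define

$$
Q(y)=\|y\|^2_\Lambda=\frac1{2n}\sum_{i,j}(W^2)_{ij}|y_i-y_j|^2,\qquad R(y)=Q(y)-\tfrac12\|\Lambda y\|^2 .
$$

The non-zero eigenvalues $s$ of $\Lambda$ lie in $[p,1]$, and $s(1-s)\le s(1-s/2)^2$. Therefore

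$$
Q(b)\le2R(b),\qquad Q(Wb)\le(1-p/2)R(b).
$$

For any $h$, Young's inequality gives

$$
Q(b+h)\ge Q(b)+2\langle\Lambda b,h\rangle\ge R(b)-2\|h\|^2 .
$$

The map $u\mapsto u-\eta\nabla f(u)$ is the gradient of the convex, $(1+\eta\rho)$-smooth function $\frac12|u|^2-\eta f(u)$. It is thus $(1+\eta\rho)$-Lipschitz, and the pairwise form of $Q$ yields

$$
Q(y-\eta\nabla f(y))\le(1+\eta\rho)^2Q(y).
$$

Write $R_t=R(b^{(t)})$. Since $Q(y^{(0)})=0$, we may set $R_{-1}=0$. The last three displays, with $h=\eta e^{(t)}$, give $R_t\le qR_{t-1}+2\eta^2\|e^{(t)}\|^2$. Hence

$$
\mathbb E R_t\le8\eta^2\sum_{s\le t}q^{t-s}a_s.\tag{8}
$$

**Descent.** Jensen's inequality for the convex function $f+\frac\rho2|\cdot|^2$ gives

$$
F(Wb)\le F(b)+\tfrac\rho2\big(\|b\|^2-\|Wb\|^2\big)\le F(b)+\rho R(b).
$$

Smoothness and $\eta L\le1$ give

$$
F(b^{(t)})\le F(y^{(t)})-\tfrac\eta2\|\nabla f(y^{(t)})\|^2+\tfrac\eta2\|e^{(t)}\|^2 .
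$$

Split the gradient term into two halves. Bound one by $\|\nabla f(y)\|^2\ge2\mu F(y)$, and the other by $\|\nabla f(y)\|^2\ge\frac12\|\nabla f(x)\|^2-L^2\|z\|^2$. With $F_t=\mathbb EF(y^{(t)})$ and (8), we obtain

$$
F_{t+1}\le rF_t-\frac\eta8g_t+\frac{9\eta}4\Big(a_t+4\eta\rho\sum_{s\le t}q^{t-s}a_s\Big).
$$

**Summation.** Multiply by $r^{-(t+1)}$ and sum over $t<T$. By (7) and $F_T\ge0$,

$$
\frac\eta8S\le\Delta+\frac{9\eta}4\,\Gamma(q)\,\nu H+\frac{3\eta^2\zeta\,\Gamma(q/r)}N\,S .
$$

By (3), the last term is at most $\eta S/16$. Rearranging gives (4). ∎

### B.2 Proof of Corollary 2 and of (5)

*Part 1.* The case $\rho=0$ is immediate. In general, $1/r\le e^{\eta\mu}$, so $q/r\le e^{2\eta(\rho+\mu)-p/2}$.

- If $8\eta(\rho+\mu)\le p$, then $q/r\le e^{-p/4}\le1-p/5$, and $\Gamma(q/r)\le1+\frac52$.
- If $8\eta(\rho+\mu)\le1/T$, then $\Gamma(q/r)\le1+\frac12e^{1/4}$.

For the other two parts, take $\gamma=0$ and use $N\ge1$. Summing the geometric series with ratio $(1+\eta\rho)^2\ge q$ gives

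$$
\Gamma(q)\le2e^{2\eta\rho T},\qquad\Gamma(q/r)\le r^{-T}\Gamma(q).
$$

*Part 2.* Here $r=1$ and $\Gamma(q)\le2\sqrt T$. So (3) holds for large $T$, and (4) is at most $64\rho\Delta/\log T+O(T^{-1/2}\log T)$.

*Part 3.* Put $\alpha=\mu/(\mu+4\rho)$ and $X=T/\log^2T$. Then $e^{2\eta\rho T}=X^{1-\alpha}$, and $X^\alpha\le r^{-T}\le2X^\alpha$ for large $T$. Hence $\eta\Gamma(q/r)\le4\eta X=O(1/\log T)$, and (3) holds. Since $\eta H=\frac2\mu(r^{-T}-1)$, the bound (4) is at most

$$
\frac{8\mu\Delta}{X^\alpha-1}+O\Big(\frac{X^{-\alpha}}{\log T}\Big).
$$

*Equation (5).* When $\zeta=0$, the bound (7) involves only the average of the diagonal of $M$. We may then replace $1/N$ by $\frac1n\operatorname{Tr}M\le\frac1n+(1-\gamma)\kappa_W$. For $\eta\le\min(\frac1{2L},\frac p{8\rho})$ and $1-\gamma=2\eta L$, part 1 gives

$$
\mathcal E_T=O\Big(\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\eta^2L^2\sigma^2\kappa_W\Big).
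$$

Take for $\eta$ the smallest of $\frac1{2L}$, $\frac p{8\rho}$, $\big(\frac{n\Delta}{L\sigma^2T}\big)^{1/2}$ and $\big(\frac\Delta{L^2\sigma^2\kappa_WT}\big)^{1/3}$. ∎

### B.3 Proof of Theorem 3

Translate so that $x^\star=0$, and let $P=(1-\gamma)(I-\gamma W^2)^{-1}$. Comparing eigenvalues shows that

$$
WPW=M,\qquad P=M+(1-\gamma)(I-M),\qquad 0\preceq M\preceq P\preceq I.
$$

Condition on the past, and call the current and next iterates $x$ and $x^+$. Put $G=\nabla f(x)$ and $\bar D=\langle x,G\rangle$, so that $\|G\|^2\le L\bar D$. By Young's inequality and (6),

$$
\begin{aligned}
\|x-\eta G\|_M^2&=\|x\|_M^2-2\eta\bar D+2\eta\langle(I-M)x,G\rangle+\eta^2\|G\|_M^2\\
&\le\|x\|_M^2+(1-\gamma)\|x\|_{I-M}^2-2\eta\bar D+\frac{\eta^2}{1-\gamma}\|G\|^2\\
&\le\|x\|_P^2-\tfrac32\eta\bar D .
\end{aligned}
$$

Similarly, $\|x-\eta G\|^2\le\|x\|^2-\frac32\eta\bar D$. Adding the independent noise gives

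$$
\begin{aligned}
\mathbb E\|x^+\|_P^2&\le\|x\|_P^2-\tfrac32\eta\bar D+\frac{\eta^2}N(\sigma^2+\zeta\bar D),\\
\mathbb E\|x^+\|^2&\le\|x\|^2-\tfrac32\eta\bar D+\eta^2(\sigma^2+\zeta\bar D).
\end{aligned}
$$

Let $\mathcal L(x)=\|x\|_P^2+\|x\|^2/N$, so that $\mathcal L(x)\le(1+1/N)\|x\|^2$. Since $2\eta\zeta\le N$,

$$
\mathbb E\mathcal L(x^+)\le\mathcal L(x)-\frac\eta2\Big(1+\frac1N\Big)\bar D+\frac{2\eta^2\sigma^2}N .
$$

Summing over time proves the second claim. For the first, use $(1+1/N)\bar D\ge\mu\mathcal L(x)$, iterate, and recall that $M\preceq P$. ∎

### B.4 Comparison with the theorem of [1]

Under the assumptions of [1], conditions B(i) and B(ii) follow from strong convexity and co-coercivity. Co-coercivity of each sampled loss $f_\xi$ gives $\mathbb E|\nabla f_\xi(u)|^2\le2\sigma^2+2\zeta D(u)$. This is B(iii) with doubled constants.

Let $(\eta,\gamma)$ satisfy (1), with eigenvalues ordered by modulus. If $2\eta L\le1-\gamma$, then Theorem 3 applies directly.

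Otherwise, put $\gamma'=1-2\eta L<\gamma$, with associated matrix $M'$. On the complement of the constant vector, the eigenvalues of $M'$ are at most $(1-\gamma')/(1-\gamma|\lambda_2|)\le1/N$. So $M'_{ii}\le1/n+1/N$, and $N/2\le n_W(\gamma')\le N$. It follows that $\eta\le n_W(\gamma')/(4\zeta)$, and Theorem 3 applies with $\gamma'$.

Since $M'\succeq M$, in both cases its left-hand side dominates the error $\|x-x^\star\|_M^2+\|x\|_{I-M}^2/N$ used in [1].

## Appendix C. Lower bounds on rings

Constants named $c$, $C$ or $K$, with or without indices, are absolute. We assume throughout that $T$ is large, and put $\ell=\lceil\log T\rceil$. The ring has eigenvalues $(1+2\cos(2\pi j/n))/3$, so $p=\Theta(n^{-2})$ and $\kappa_W=O(n)$.

### C.1 Two elementary problems

**The quadratic.** Let $f(u)=\frac L2u^2$ with $f(x_0)=\Delta$ and additive noise $\pm\sigma$. The network average satisfies

$$
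\mathbb E\bar u_{t+1}^2=(1-\eta L)^2\,\mathbb E\bar u_t^2+\eta^2\sigma^2/n .
$$

At all times, therefore,

$$
\mathbb E\|\nabla f(x^{(t)})\|^2\ge\min\Big(2L\Delta,\frac{\eta L\sigma^2}{2n}\Big).\tag{9}
$$

If $\eta\ge2/L$, the lower bound is $2L\Delta$.

**The slope.** Given a horizon $t_*$, put

$$
\beta^2=\min\Big(\frac{L\Delta}2,\frac\Delta{4\eta t_*}\Big),\qquad v_*=\frac\beta L+\frac\Delta{4\beta},\qquad f_0'(v)=-\min\big(\beta,L(v_*-v)_+\big).\tag{10}
$$

Then $f_0$ is convex and $L$-smooth, and $f_0(0)-\inf f_0\le\Delta/2$. Noiseless iterates started at $0$ have squared gradient $\beta^2$ for all $t\le t_*$. They never return to $0$.

### C.2 A double well with explicit interfaces

Let $m\ge4$ be an integer, $\tau=1/m$ and $k=\operatorname{artanh}\tau\ge\tau$. On $[-1,1]$, define

$$
\psi(b)=\frac b3+\frac23\,\frac{(1-\tau^2)b}{1-\tau^2b^2}=b-\frac{2\tau^2}3\,\frac{b(1-b^2)}{1-\tau^2b^2}.
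$$

By the addition formula for $\tanh$, every profile $B_j=\tanh(\pm kj+\text{const})$ on $\mathbb Z$ satisfies $(WB)_j=\psi(B_j)$.

The map $\psi$ is an odd increasing bijection of $[-1,1]$, with

$$
\psi'(b)=\frac13+\frac23\,\frac{(1-\tau^2)(1+\tau^2b^2)}{(1-\tau^2b^2)^2}.
$$

This derivative increases with $|b|$. It lies in $[1-\frac23\tau^2,\,1+2\tau^2]$, and is at least $1$ when $b^2\ge\frac12$. Hence $\phi=\psi^{-1}$ satisfies $1-2\tau^2\le\phi'\le1+\tau^2$. Writing $\phi(u)-u=\phi(u)-\phi(\psi(u))$ for the lower bound, we get

$$
\frac{\tau^2}3u(1-u)\le\phi(u)-u\le\tau^2u\qquad\text{for }0\le u\le1.\tag{11}
$$

Define $h$ by $h'(u)=(u-\phi(u))/\tau^2$ on $[-1,1]$, and $h(u)=0$ for $|u|\ge1$. Then $h$ is non-negative and $2$-smooth, and $h(0)\le\frac12$. With $V(b)=b^2(1-b^2)^2$,

$$
h'(u)^2\ge\tfrac49V(\phi(u)).\tag{12}
$$

**Lemma 7.** *There are absolute constants $m_0\ge4$, $C_1$ and $c_1$ with the following property. Let $m_0\le m\le T$ and $n\ge80m$. Then there is a symmetric law on $\{-1,0,1\}$ such that, for independent $s_i$ with this law, the ring iteration*

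$$
b^{(0)}=T^{-2}s,\qquad b^{(t+1)}=\phi(Wb^{(t)})
$$

*satisfies*

$$
\mathbb E\,\frac1n\sum_iV(b_i^{(t)})\ge\frac{c_1}{\log T}\qquad\text{whenever }C_1m^2\log T\le t\le T.
$$

*Proof.* We call a site with $s_i\ne0$ a *seed*, and view ring configurations as periodic sequences on $\mathbb Z$. The map $\Phi(b)=\phi(Wb)$ on $[-1,1]^{\mathbb Z}$ is odd and preserves order. It commutes with shifts and reflections.

Let $\pi_t$ be the law of a sum of $t$ independent uniform variables on $\{-1,0,1\}$. We use three standard estimates:

$$
\sum_j|\pi_t(j+1)-\pi_t(j)|=2\pi_t(0)\le\frac C{\sqrt{t+1}},\qquad\sum_{|j|\ge R}\pi_t(j)\le2e^{-R^2/(2t)},\tag{13}
$$

$$
\pi_t(j)\ge c_0\,t^{-1/2}e^{-j^2/(c_0t)}\qquad(t\ge1,\ |j|\le t).\tag{14}
$$

The equality in (13) follows from unimodality, and the tail bound is Hoeffding's inequality. The pointwise bounds are the Gaussian estimates for a lazy random walk [18].

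**Step 1: interfaces are wide.** By (11), $b^{(t+1)}=Wb^{(t)}+d^{(t)}$ with $|d_j^{(t)}|\le\tau^2$. Unroll this over $t'=\min(t,m^2)$ steps:

$$
b^{(t)}=W^{t'}b^{(t-t')}+\sum_{i<t'}W^id^{(t-1-i)}.
$$

If $t'=m^2$, the first term has spatial increments at most $C/m$, by (13). Otherwise its increments are at most $2T^{-2}$. The sum has increments at most $C\tau^2\sum_{i<m^2}(i+1)^{-1/2}\le2C/m$. Thus, for some $C_2\ge1$,

$$
|b_{j+1}^{(t)}-b_j^{(t)}|\le C_2/m\qquad\text{for all }j,t.\tag{15}
$$

Let $2C_2/m\le\alpha\le\frac12$. Suppose that an arc contains both a value $\le0$ and a value $\ge\alpha$. By (15), at least $\lfloor\alpha m/(2C_2)\rfloor$ of its values lie in $[\alpha/2,\alpha]$. Therefore

$$
\sum_{j\in\text{arc}}V(b_j^{(t)})\ge c\,\alpha^3m.\tag{16}
$$

**Step 2: distant sites have little influence.** Any two solutions satisfy

$$
(\tilde b^{(t+1)}-b^{(t+1)})_+\le(1+\tau^2)\,W(\tilde b^{(t)}-b^{(t)})_+ .
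$$

If $b^{(0)}\ge\tilde b^{(0)}$ within distance $R$ of a site $i$, then (13) gives

$$
b_i^{(t)}\ge\tilde b_i^{(t)}-4\exp\Big(\tau^2t-\frac{R^2}{2t}\Big).\tag{17}
$$

**Step 3: long arcs survive.** We claim that if at some time $b_j\ge1-\frac1{4T}$ for all $|j|\le2m\ell$, then $b_0\ge\frac12$ during the next $T$ steps.

Put $\delta_0=\frac1{4T}$ and $\epsilon=\delta_0^2/64$. For $\delta\in[\delta_0,1]$, define

$$
E_j=\delta\cosh(2kj),\qquad B_j^\delta=\frac{1-E_j}{1+E_j},\qquad U_j^\delta=\max(B_j^\delta-\epsilon,\,-1).
$$

We first show that, for $\delta\le\frac12$,

$$
\Phi(U^\delta)\ge U^{\delta+\delta^2}.\tag{18}
$$

Fix $j$, and write $E=E_j$, $B=B_j^\delta$ and $\omega=\delta^2/(1+E)^2$. Let $Z=1+2E\cosh2k+E^2$. The addition formulas give

$$
\frac1{1+E_{j-1}}+\frac1{1+E_{j+1}}=\frac{2(1+E\cosh2k)}{Z+\delta^2\sinh^22k}.
$$

Without the term $\delta^2\sinh^22k$, the right-hand side is the value obtained from the neighbors $Ee^{\pm2k}$. Those form a $\tanh$ profile, whose average is $\psi(B)$. Moreover, $Z\ge1+E\cosh2k$, $Z\ge(1+E)^2$, and $\sinh2k=2\tau/(1-\tau^2)\le\frac8{15}$. Hence

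$$
(WU^\delta)_j\ge\psi(B)-\tfrac43\,\omega\sinh^22k-\epsilon\ge\psi(B)-\tfrac\omega2-\epsilon .
$$

Since $E\ge\delta$, we also have

$$
B-B_j^{\delta+\delta^2}=\frac{2\delta E}{(1+E)(1+(1+\delta)E)}\ge\omega .
$$

Inequality (18) is trivial where $U_j^{\delta+\delta^2}=-1$. At any other site, $B-\omega-\epsilon>-1$, and it suffices to show that

$$
\psi(B)-\psi(B-\omega-\epsilon)\ge\tfrac\omega2+\epsilon .
$$

If $E\ge7$, then $B\le-\frac34$ and $\psi'\ge1$ on this interval, which is enough. If $E<7$, then $\omega\ge\epsilon$, and $\psi'\ge\frac34$ is enough. This proves (18).

Now $U^{\delta_0}\le1-\delta_0$ everywhere. For $|j|>2m\ell$ and large $T$, we have $1+B_j^{\delta_0}\le4e^{-4\ell}/\delta_0\le\epsilon$, so $U_j^{\delta_0}=-1$. The hypothesis of the claim thus implies $b\ge U^{\delta_0}$.

The sequence $\delta_{t+1}=\delta_t+\delta_t^2$ satisfies $1/\delta_{t+1}\ge1/\delta_t-1$. So $\delta_t\le\frac1{3T}$ for $t\le T$, and $U_0^{\delta_t}\ge\frac12$. The claim follows from (18) and monotonicity.

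**Step 4: an isolated seed creates a long arc.** Let $\hat b$ be the solution on $\mathbb Z$ with a single positive seed at $0$. For an integer $K\ge2$, put $R=Km\ell$ and $t_0=K^2m^2\ell$. By (11) and (14),

$$
\hat b_j^{(t_0)}\ge T^{-2}\pi_{t_0}(j)\ge e^{-C_3\ell}\qquad\text{for }|j|\le2R.
$$

Here $C_3$ does not depend on $K$, because $j^2/t_0\le4\ell$ and $t_0^{-1/2}\ge T^{-2}$ for large $T$.

Consider the spatially constant solution $v$ started at $e^{-C_3\ell}$. By (11), each step multiplies $v/(1-v)$ by at least $1+\tau^2/3$. So $v\ge1-\frac1{12T}$ after $t_1=C_4m^2\ell$ steps, for an integer $C_4$ independent of $K$. Applying (17) gives, for $|j|\le R$,

$$
\hat b_j^{(t_0+t_1)}\ge1-\frac1{12T}-4e^{(C_4-K^2/(2C_4))\ell}.
$$

Fix $K$ so that the last term is at most $\frac1{12T}$.

Next let $R'=K'm\ell$, and suppose that $b^{(0)}$ has a positive seed at $0$ and no other seed within distance $R'$. Apply (17) to $b$ and $\hat b$, with radius $R'-R$ and time $t_0+t_1$. For a large enough integer $K'$, the error is again at most $\frac1{12T}$. The hypothesis of Step 3 then holds, and

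$$
b_0^{(t)}\ge\tfrac12\qquad\text{for }t_0+t_1\le t\le T.\tag{19}
$$

We now choose the law of the seeds: each sign has probability $1/(2\min(n,5R'))$.

**Step 5: long rings, $n\ge5R'$.** The ring contains at least $n/(10R')$ disjoint arcs of $5R'$ sites. Consider the event that such an arc contains exactly two seeds, a positive one in its second fifth and a negative one in its fourth fifth. Its probability is

$$
\frac1{100}\Big(1-\frac1{5R'}\Big)^{5R'-2}\ge\frac1{100e}.
$$

On this event, (19) applies to both seeds, with opposite signs. By (16), the arc contributes at least $cm$ to $\sum_iV(b_i^{(t)})$. The expected average is thus at least $c'm/R'\ge c_1/\log T$.

**Step 6: short rings, $80m\le n<5R'$.** With probability at least $\frac1{12e}$, there are exactly two seeds, of opposite signs and at distance at least $n/4$. Place the positive one at $0$.

The solution remains antisymmetric under the reflection that exchanges the seeds. By induction, it is non-negative on the half ring containing $0$. Indeed, a site fixed by the reflection has value $0$, and two adjacent mirror sites cancel in the average. In particular, $b_j^{(t)}\ge0$ for $|j|\le J:=10m$.

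Let $\chi_j=\cos(\frac{\pi j}{2J})$ for $|j|\le J$, and $\chi_j=0$ otherwise. Put $Y_t=\sum_j\chi_jb_j^{(t)}$. The sequence $W\chi$ is supported on $|j|\le J$, and $W\chi\ge(1-\tau^2/100)\chi$. By (11), we always have $Y_{t+1}\ge(1-\tau^2/100)Y_t$. There are two cases.

- If $b_j^{(t)}\le\frac12$ for all $|j|\le J$, then (11) gives $Y_{t+1}\ge(1+\frac{\tau^2}6)(1-\frac{\tau^2}{100})Y_t\ge(1+\frac{\tau^2}7)Y_t$.
- Otherwise, (15) gives at least $m/(4C_2)$ consecutive sites in $[-J,J]$ with $b_j^{(t)}\ge\frac14$. Since $\chi_j\ge1-|j|/J$, we get $Y_t\ge c_2m$ for some $c_2\le1$, provided that $m\ge8C_2$.

So $Y_t$ grows geometrically while it is below $c_2m$. Once it has reached that level, it never falls below $c_2m/2$. As $Y_0=T^{-2}$ and $m\le T$, we have $Y_t\ge c_2m/2$ for all $t\ge Cm^2\ell$.

Since $\sum_j\chi_j\le20m$, some site then has $b_j^{(t)}\ge c_2/40$, and its mirror image is negative. Take $m_0\ge80C_2/c_2$. By (16), the expected average is at least $cm/n\ge c_1/\log T$. ∎

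### C.3 Proof of Theorem 4

Three ranges of learning rates are covered by Section C.1.

- If $\eta\ge2/L$, the quadratic gives $2L\Delta$.
- If $\eta\rho<1/T$, the slope with $t_*=T$ gives at least $\rho\Delta/4$.
- If $\eta\rho<Cp$, the same slope gives at least $\min\big(\frac{L\Delta}2,\frac{\rho\Delta}{4CpT}\big)$.

Now assume that $\eta<2/L$ and $\eta\rho\ge\max(1/T,Cp)$. Put $m=\lceil m_0\sqrt{2/(\eta\rho)}\rceil$. Then $m\ge m_0$ and

$$
\frac{\rho}{8m_0^2}\le\frac{\tau^2}\eta\le\frac\rho2 .
$$

In particular, $m^2\le8m_0^2T$, so $m\le T$. Also $n\ge80m$ if $C$ is large enough. Thus Lemma 7 applies.

Let $A=m\sqrt{\eta\Delta}$, and let $f_0$ be the slope with horizon $t_*=C_1m^2\log T$. Define

$$
f(u,v)=\Delta\,h(u/A)+f_0(v),\qquad x_0=(0,0).
$$

The first summand has smoothness constant $2\tau^2/\eta\le\rho$. So $f$ is $L$-smooth and $\rho$-weakly convex, and $f(x_0)-f^\star\le\Delta$.

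The oracle is exact except at $x_0$. There, it adds $-AT^{-2}s/\eta$ to the first coordinate, with $s$ drawn from the law in Lemma 7. Its variance is at most

$$
\frac{m^2\Delta}{\eta T^4}\le\frac{8m_0^2\rho\Delta}{T^2}\le\sigma^2
$$

for large $T$. The second coordinate never returns to $0$, so only the first step is noisy.

In units of $A$, a gradient step on the first coordinate is exactly $\phi$. Hence $\phi(u_i^{(t)}/A)=b_i^{(t)}$ for $t\ge1$, with $b$ as in Lemma 7. For $t_*\le t\le T$, that lemma and (12) give

$$
\mathbb E\|\nabla f(x^{(t)})\|^2\ge\frac{\Delta\tau^2}\eta\cdot\frac49\cdot\frac{c_1}{\log T}\ge\frac{c\rho\Delta}{\log T}.
$$

For $t\le t_*$, the second coordinate contributes $\beta^2\ge c\rho\Delta/\log T$, by (10). ∎

### C.4 Proof of Corollary 5

For the upper bound, use (5) with $\kappa_W=O(n)$ and $1/p=O(n^2)$. Its second term is of order at most

$$
\Big(\sqrt{L\Delta\sigma^2/(nT)}\Big)^{2/3}\big(L\Delta n^2/T\big)^{1/3},
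$$

so it is absorbed by the others. Take the better of this bound and Corollary 2(2).

For the lower bound, fix $\eta$. Theorem 4 gives the second term. The larger of (9) and (10), with $t_*=T$, is at least $\min\big(L\Delta/2,\sqrt{L\Delta\sigma^2/(8nT)}\big)$. For large $T$, this gives the first term. ∎

## Appendix D. Proof of Theorem 6

**A PL function that contains a double well.** Define

$$
S(u,v)=1-u^2-\big(\tfrac14-v-u^2\big)_+^2,\qquad\Psi(u,v)=\tfrac12v_+^2+\tfrac12S(u,v)_+^2 .
$$

The minimum of $\Psi$ is $0$. The set $\{S\ge0\}$ lies in $\{|u|\le1,\ v\ge-2\}$, where $\nabla S$ is bounded and Lipschitz. Since $S\le1$, the function $\Psi$ is $C_5$-smooth for some $C_5\ge16$.

To check the PL inequality, note that $\partial_vS\ge0$. Therefore

$$
|\nabla\Psi|^2\ge v_+^2+S_+^2|\nabla S|^2 .
$$

If $v\ge\frac18$, then $2\Psi\le65v^2\le65|\nabla\Psi|^2$. The gradient of $S$ vanishes only where $u=0$ and $v\ge\frac14$. It is thus bounded away from zero on the compact set $\{S\ge0,\ v\le\frac18\}$. Hence $|\nabla\Psi|^2\ge2c_5\Psi$ everywhere, for some $c_5\le1$.

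On the region $\Omega=\{|u|\le1,\ v\ge0,\ v+u^2\ge\frac14\}$, the two coordinates decouple:

$$
\Psi=\tfrac12v^2+\tfrac12(1-u^2)^2,\qquad\nabla\Psi=\big(-2u(1-u^2),\ v\big).
$$

**The graph.** Take $\lceil\log_2T\rceil$ disjoint pairs of workers. The edge in pair $k$ has weight $2^{-k-1}$. We connect the pairs at the end of the proof. Assume that $\rho\ge2C_5\mu/c_5$.

If $\eta\ge2/L$, the noiseless quadratic of curvature $L$ keeps suboptimality at least $\Delta$. If $\eta\rho<C_5/T$, then $\eta\mu T\le\frac12$, and the quadratic of curvature $\mu$ keeps at least $\Delta/4$. In all other cases, some pair $k$ satisfies

$$
\epsilon:=2^{-k}\in\Big(\frac{\eta\rho}{2C_5},\frac{\eta\rho}{C_5}\Big],\qquad\frac1{2T}\le\epsilon\le\frac18 .
$$

**The problem.** Put $\rho'=\epsilon/\eta$ and $\mu'=\mu/c_5\le\rho'$. Let

$$
t_1=\Big\lceil\frac{12\log T}\epsilon\Big\rceil,\qquad v_0=\tfrac14(1-\eta\mu')^{-t_1},\qquad\Delta'=\frac\Delta{\Psi(0,v_0)}.
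$$

Then $v_0\le T^{26\mu'/\rho'}$, so $\Delta T^{-52\mu'/\rho'}\le\Delta'\le2\Delta$. Define

$$
f(y_1,y_2)=\Delta'\,\Psi(u,v),\qquad u=\sqrt{\rho'/\Delta'}\;y_1,\quad v=\sqrt{\mu'/\Delta'}\;y_2 .
$$

This function is $\rho$-smooth and $\mu$-PL. Start at $(u,v)=(0,v_0)$, where $f=\Delta$. A gradient step reads

$$
(u,v)\leftarrow(u-\epsilon\,\partial_u\Psi,\ v-\eta\mu'\,\partial_v\Psi).
$$

The oracle is exact except at the starting point. There, its noise moves $u$ by $\pm T^{-2}$ with equal probability. The variance is $T^{-4}\Delta'\rho'/\epsilon^2\le8\rho\Delta/T^2\le\sigma^2$. After the first step, all workers have $v<v_0$ forever, so there is no further noise.

**The trajectory.** With probability $\frac12$, the two workers of pair $k$ receive opposite kicks. They are then at $(\pm u,v)$, with $u^{(1)}=(1-\epsilon)T^{-2}$. While they remain in $\Omega$,

$$
u\leftarrow(1-\epsilon)\,u\,\big(1+2\epsilon(1-u^2)\big),\qquad v\leftarrow(1-\eta\mu')\,v .
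$$

The first map is increasing on $[0,1]$ and preserves $[0,1/\sqrt2]$. It multiplies every $u\le\frac12$ by at least $1+\epsilon/4$. Hence $u\ge\frac12$ from time $t_1$ onward, while $v\ge\frac14$ up to time $t_1$. By induction, the pair never leaves $\Omega$, and it always has $\Psi\ge\frac18$. It follows that

$$
\mathbb EF(x^{(t)})\ge\frac{\Delta'}{16\lceil\log_2T\rceil}\ge2\Delta\,T^{-C\mu/\rho}
$$

for a suitable absolute $C$ and all large $T$.

Finally, replace $W$ by $(1-\delta)W+\frac\delta n\mathbf 1\mathbf 1^\top$, which is connected. The quadratic examples are unaffected. In the coordinates $(u,v)$, the initial point and the Lipschitz constant of a gradient step are bounded uniformly in $\eta$. The first $T$ iterates are therefore continuous at $\delta=0$, uniformly in $\eta$. For small enough $\delta>0$, the bound loses at most a factor $2$. ∎
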